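# Computing Three-Term Polak–Ribière–Polyak Descent Weights for Many Criteria Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elboulqe and El Maghri obtain a sufficient descent direction for two criteria by inserting a convex combination of the gradients into the three-term Polak–Ribière–Polyak recurrence. Their weights are given by a piecewise rational formula. We study how far this construction extends. Weights with the same descent inequality exist for any number of criteria, but for three criteria they cannot in general be obtained by arithmetic operations, comparisons and square roots. When the numbers of criteria and variables are part of the input and the data are written in binary, finding any weights for which the recurrence gives a common descent direction is PPAD-complete. Hardness already holds for the third search direction, on ill-conditioned strongly convex quadratics with a common Hessian. In contrast, the weights for the first two directions, and for any single step of the Fletcher–Reeves counterpart, are computable in polynomial time. The key step shows that finding a symmetric equilibrium of a symmetric two-player game is PPAD-hard when the payoff matrix is positive semidefinite plus rank one.

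**Keywords.** Multicriteria optimization, Descent directions, PRP conjugate gradient method, Variational inequalities, PPAD-completeness.

## 1 Introduction

Consider the multicriteria problem

$$(P)\qquad \min_{x\in\mathbb R^n}\big(F_1(x),\dots,F_m(x)\big),$$

where the $F_i$ are continuously differentiable. A descent method for (P) sets $x^{k+1}=x^k+t_kd^k$, where $d^k$ has a negative inner product with every gradient $g_i^k=\nabla F_i(x^k)$. The steepest descent method [9] finds such a direction by solving a convex quadratic program. The conjugate gradient methods of [11, 13, 14] solve the same program and then add a memory term.

Elboulqe and El Maghri [5] proceed differently. They keep the modified Polak–Ribière–Polyak (MPRP) recurrence of Zhang, Zhou and Li [20],

$$d^0=-g^0,\qquad d^k=-g^k+\frac{\langle g^k,y^{k-1}\rangle}{\|g^{k-1}\|^2}\,d^{k-1}-\frac{\langle g^k,d^{k-1}\rangle}{\|g^{k-1}\|^2}\,y^{k-1},\tag{1}$$

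with $y^{k-1}=g^k-g^{k-1}$, and take for $g^k$ a convex combination of the $g_i^k$. For $m=2$ they give explicit weights ensuring that, for any line search,

$$\langle g_i^k,d^k\rangle\le-\|g^k\|^2,\qquad i=1,\dots,m.\tag{2}$$

They treat a bicriteria Fletcher–Reeves scheme in [6].

Both (1) and (2) make sense for every $m$. One might therefore expect a convex subproblem to replace the explicit formula when $m>2$. We show that this is so for the Fletcher–Reeves recurrence (Proposition 2.1). For (1), however, even weights giving plain descent are as hard to find as Nash equilibria of bimatrix games, when $m$ and $n$ are part of the input (Theorem 2.1). We also show that piecewise rational formulas for (2) stop at $m=2$ (Example 2.1).

Earlier negative results in this area include examples where particular conjugate gradient parameters fail to give descent [11, 13] and lower bounds on iteration counts [17]. We know of no earlier hardness result for computing a single conjugate gradient direction.

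Our proof passes through symmetric games with payoff matrix $A$. Finding a symmetric equilibrium is PPAD-hard when $A+A^T$ has constant rank at least six [15]. It is CLS-complete when $A=A^T$ [10], a result which builds on [8]. If $A$ is symmetric positive semidefinite, the problem is trivial: a pure strategy with the largest diagonal entry is an equilibrium. We prove that adding one rank-one term to such a matrix makes the problem PPAD-hard (Proposition 2.2), and that (1) can encode every game of this kind.

## 2 The multicriteria MPRP weights

We write $\Delta_m$, or simply $\Delta$, for the unit simplex, and $\mathbf 1$ for the all-ones vector. A point is *Pareto critical* if zero lies in the convex hull of the gradients at that point.

In complexity statements, inputs and outputs are rational and written in binary. The class PPAD was introduced in [16], and finding a Nash equilibrium of a bimatrix game is complete for it [4]. We use the following known facts.

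**(F1)** (Chen and Deng [3]; see also [15, Section 2.2].) Let a Boolean circuit colour the points $(a,b)\in\{0,\dots,N\}^2$ with colours $0,1,2$. Suppose that the colour is $2$ when $b=0$, is $1$ when $a=0<b$, and is $0$ on the rest of the boundary. Finding a unit square whose vertices carry all three colours is PPAD-hard.

**(F2)** (Etessami and Yannakakis [7].) Consider self-maps $T$ of a simplex that are computable in polynomial time and have Lipschitz constants of polynomial bit size. Given $\varepsilon>0$ in binary, finding $\lambda$ with $\|T(\lambda)-\lambda\|\le\varepsilon$ is in PPAD.

**(F3)** Linear and convex quadratic programs can be solved exactly in polynomial time [12, 18].

**(F4)** (Hoffman's bound; see [18, Chapter 10].) Let $E$ be rational and let $\mathcal X=\{\lambda\in\Delta:E\lambda=0\}$ be nonempty. There is a constant $C_1$ of polynomial bit size such that every $\lambda\ge0$ is within $\ell_1$-distance $C_1\big(\|E\lambda\|_1+|1-\|\lambda\|_1|\big)$ of $\mathcal X$.

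Each reduction below has a large or small parameter. Constants hidden in $O(\cdot)$ do not depend on that parameter, and are at most exponential in a polynomial of the size of the instance being reduced. Thus the parameter can always be chosen of polynomial bit size.

### 2.1 The descent scheme

Fix an iteration, and write $g_i=g_i^k$, $h=g^{k-1}\ne0$ and $p=d^{k-1}$. The case $k=0$ corresponds to $p=0$. The direction (1) is $d(g)$, where $g=\sum_i\lambda_ig_i$, $\lambda\in\Delta_m$, and

$$d(g)=-g+\frac{\|g\|^2p-\langle g,p\rangle g}{\|h\|^2}+\frac{\langle g,p\rangle h-\langle g,h\rangle p}{\|h\|^2}.\tag{3}$$

Note that $\langle g,d(g)\rangle=-\|g\|^2$. Deleting the last fraction in (3) gives the modified Fletcher–Reeves direction of [21].

We call $\lambda$ an *admissible weight* if $\langle g_i,d(g)\rangle\le-\|g\|^2$ for all $i$, and a *descent weight* if $\langle g_i,d(g)\rangle<0$ for all $i$. At a noncritical point, every admissible weight is a descent weight. Our lower bound concerns the weaker requirement:

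**(W)** Given $g_1,\dots,g_m,h,p\in\mathbb Q^n$ with $h\ne0$ and $0\notin\operatorname{conv}\{g_1,\dots,g_m\}$, find a descent weight.

**Proposition 2.1**

*(i) An admissible weight always exists, and (W) belongs to PPAD.*

*(ii) If $p$ is a multiple of $h$, an admissible weight can be computed in polynomial time. This covers $k=0$ and $k=1$. The same holds for all $h\neq0$ and $p$ if the last fraction in (3) is deleted.*

**Proof** (i) Put $\psi_i(\lambda)=\langle g_i,d(g)\rangle$, and let $T(\lambda)$ be the projection of $\lambda+\psi(\lambda)$ onto $\Delta_m$. Since $\langle\psi(\lambda),\lambda\rangle=-\|g\|^2$, the projection inequality, tested at the $i$th vertex, gives

$$\psi_i(\lambda)\le-\|g\|^2+\big(\|\psi(\lambda)\|+\sqrt2\big)\|T(\lambda)-\lambda\|.$$

Hence the fixed points of $T$, which exist by Brouwer's theorem, are admissible. In (W), the minimum of $\|g\|^2$ over $\Delta_m$ is a positive rational of polynomial size, by (F3). A fixed point with exponentially small error is therefore a descent weight, and (F2) applies.

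(ii) In both cases the last fraction in (3) is absent. With $s_i=1+\langle g_i,p\rangle/\|h\|^2$ and $s=\sum_i\lambda_is_i$, admissibility reads

$$s_i\|g\|^2\le s\langle g_i,g\rangle,\qquad i=1,\dots,m.\tag{4}$$

At a critical point, take $g=0$. Assume now that the point is not critical.

If all $s_i\le0$, choose $j$ minimizing $s_j^2/\|g_j\|^2$. Then $g=g_j$ satisfies (4) by the Cauchy–Schwarz inequality.

Otherwise, minimize $\frac12\|u\|^2$ subject to $\langle g_i,u\rangle\ge s_i$ for all $i$. This program is feasible because the point is not critical, and its solution is nonzero. Its multipliers $\mu\ge0$ satisfy $u=\sum_i\mu_ig_i$ and $\|u\|^2=\sum_i\mu_is_i$. For $\lambda=\mu/\|\mu\|_1$, condition (4) reduces to $s_i\le\langle g_i,u\rangle$, which holds. □

The formula of [5] rests on the following property, which is their identity (22): for all vectors $a,b$,

$$\mu\longmapsto\big\langle b-a,\ d(\mu a+(1-\mu)b)\big\rangle\quad\text{is affine.}\tag{5}$$

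Indeed, the quadratic part of $d$, evaluated at $b-a$, is orthogonal to $b-a$. On a triangle the equations for the weights are no longer linear.

**Example 2.1** Take $h=(1,0,0)$ and $p=(-1,1,0)$, so that $\langle h,p\rangle=-\|h\|^2$, and

$$g_1=(-1,1,1),\qquad g_2=(0,1,1),\qquad g_3=(-1,2,1).$$

For $g=(x,y,1)$, the first two coordinates of $d(g)$ are

$$d_1=-(y^2+xy+x-y+1),\qquad d_2=(x-1)(x+y)+1.$$

Admissibility means that $\langle g'-g,d(g)\rangle\le0$ for every $g'$ in the triangle. The symmetric part of the Jacobian of $-(d_1,d_2)$ has diagonal entries $1+y$, $1-x$ and off-diagonal entry $(y-x)/2$. On the triangle, $x\le0<y$ and $1\le y-x\le3$, so its determinant is at least $1+(y-x)-(y-x)^2/4>0$. Thus $-(d_1,d_2)$ is strictly monotone, and the admissible weight is unique.

Let $X\in\,]1,2[$ be a root of the irreducible polynomial $2X^3-4X^2+2X-1$. Then $d_1=d_2=0$ at $x=1-X$, $y=X-1+1/X$. The admissible weight is therefore

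$$\lambda=\big(1-1/X,\ \ 2-X,\ \ X-2+1/X\big).$$

Its second entry has degree three over $\mathbb Q$. No finite sequence of arithmetic operations, comparisons and square roots produces it from the data and rational constants.

### 2.2 Affine variational inequalities

Let $\mathcal X$ be a nonempty rational polytope, given by linear constraints, and let $\Phi(x)=Mx+q$. We call $x\in\mathcal X$ an *$\varepsilon$-solution* of $\mathrm{VI}(\mathcal X,\Phi)$ if

$$\langle\Phi(x),x'-x\rangle\le\varepsilon,\qquad\forall x'\in\mathcal X,$$

and a *solution* if this holds with $\varepsilon=0$. With this sign convention, $x$ solves $\mathrm{VI}(\Delta,\Phi)$ exactly when it is supported on the largest components of $\Phi(x)$. For $\Phi(x)=Ax$, the solutions are the symmetric equilibria of the game $(A,A^T)$.

We begin with a standard rounding argument (compare [7]).

**Lemma 2.1** *For each instance there is an $\varepsilon>0$, computable in polynomial time, such that any $\varepsilon$-solution can be converted into a solution in polynomial time.*

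**Proof** Write $\mathcal X=\{x:Bx\le b\}$, with $L$ inequalities. For $I\subseteq\{1,\dots,L\}$, consider the linear program

$$\min\Big\{\sum_{i\in I}\mu_i+\sum_{i\notin I}(b-Bx)_i\ :\ Bx\le b,\ \mu\ge0,\ B^T\mu=\Phi(x)\Big\}.$$

Its value has polynomial size, uniformly in $I$. Choose $\varepsilon$ so that every nonzero value exceeds $L\sqrt\varepsilon$. Given an $\varepsilon$-solution $x$, duality provides $\mu\geq0$ with $B^T\mu=\Phi(x)$ and $\langle\mu,b-Bx\rangle\le\varepsilon$. For $I=\{i:\mu_i\le(b-Bx)_i\}$, the value is at most $L\sqrt\varepsilon$, hence zero. An optimal point then satisfies the KKT conditions of the variational inequality. □

The next lemma is preparatory. Simulating a circuit by a quadratic function whose multipliers perform backpropagation is an idea of [8], as is the division of the grid into four classes. The extraction of binary digits is standard (see [4, 15]).

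**Lemma 2.2** *Solving $\mathrm{VI}(\mathcal X,\Phi)$ is PPAD-hard when $\mathcal X\subseteq[0,1]^r$ and $M-\frac45e_1e_r^T$ is symmetric.*

**Proof** Start from an instance of (F1). Give each point of $\mathbb Z^2$ the colour of the closest grid point. Then $(a,b)\in\mathbb Z^2$ has

- colour $2$ if $b\le0$;
- colour $1$ if $a\le0<b$;
- colour $0$ if $a,b>0$ and $\max(a,b)\ge N$.

Any trichromatic unit square of $\mathbb Z^2$ yields one in the grid.

*Step 1: A circuit.* Our circuit has inputs $(x_1,x_2)$ in the rectangle $|x_1|\le N+4$, $|x_2|\le N+2$. Its gates are $x_j=|\ell_j(x_1,\dots,x_{j-1})|$ for $3\le j\le r$, with $\ell_j$ affine. Such gates express maxima, minima and the truncation $[u]=\min(1,\max(0,u))$.

They also express $\tau(u)=\operatorname{dist}(u,\mathbb Z)$. After an integer shift, assume $u_0=u\in[0,2^s]$. Set $u_j=|u_{j-1}-2^{s-j}|$ for $1\le j\le s+1$. Then $\tau(u)=\frac12-u_{s+1}$, and every gate argument in this block is congruent to $\pm u$ modulo $\frac12$.

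Put $a=x_2+x_1$ and $b=x_2-x_1$. For each colour $c$, define

$$\chi_c=\max\big\{[\,17-32\|(a,b)-z\|_\infty]\ :\ z\in\mathbb Z^2\text{ has colour }c\big\}.$$

To compute $\chi_c$ with polynomially many gates, treat each class $(a_0,b_0)+2\mathbb Z^2$, $a_0,b_0\in\{0,1\}$, separately. The largest truncated term in this class, regardless of colour, is

$$\Big[17-64\max\Big(\tau\big(\tfrac{a-a_0}2\big),\tau\big(\tfrac{b-b_0}2\big)\Big)\Big].\tag{6}$$

When it is positive, both arguments of $\tau$ are within $\frac13$ of integers. If $u$ is within $\frac13$ of an integer in $[0,2^s[$, the leading binary digit of that integer is $[3(u-2^{s-1})+2]$. The other digits follow by subtraction and repetition. After an integer shift, we can thus extract the digits and simulate the Boolean circuit with $\min$, $\max$ and $u\mapsto1-u$. This gives a number in $[0,1]$ which, whenever (6) is positive, indicates whether the closest point of the class has colour $c$. Taking its minimum with (6), and then the maximum over the four classes, gives $\chi_c$.

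Now set

$$\varphi=\max(\chi_0,\chi_1)-\chi_2,\qquad G=2\,|4(\chi_1-\chi_0)+1|-2\,|4(\chi_1-\chi_0)-1|,$$

$$W(u)=\tau\big(u-\tfrac1{16}\big)+\tau\big(u-\tfrac7{16}\big)+\tfrac12\tau\big(2u+\tfrac14\big).$$

The last two gates are $x_{r-1}=|G+W(a)+W(b)|$ and $x_r=|\varphi+2|$.

Given *slopes* $\sigma_j\in[-1,1]$, linearize the circuit by replacing each gate with $x_j=\sigma_j\ell_j$. Let $\ell_{lj}$ be the coefficient of $x_j$ in $\ell_l$. The derivative $\pi_j$ of $x_{r-1}$ with respect to $x_j$ in the linearized circuit satisfies

$$\pi_j=1_{\{j=r-1\}}+\sum_{l>j}\ell_{lj}\sigma_l\pi_l.\tag{7}$$

Let $\Pi\ge1$, of polynomial size, bound all $|\pi_j|$ for all choices of slopes.

*Step 2: The variational inequality.* Define $\mathcal X$ by the rectangle and the constraints $\pm\ell_j(x)\le x_j\le B_j$, $j\ge3$. The $B_j\ge1$ are chosen successively so that $|\ell_j|<B_j$ under the earlier constraints. For a large $C>\Pi$, put

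$$\Phi(x)=\nabla\Big(x_{r-1}-\frac C2\sum_{j\ge3}\big(x_j^2-\ell_j(x)^2\big)\Big)+5\Pi\,(x_r-2)\,e_1.$$

A translation, a scaling of $x$ and a positive scaling of $\Phi$ give the stated form. We work in the present coordinates.

Let $x$ be a solution, with multipliers $\mu_j^\pm$ for $\pm\ell_j\le x_j$ and $\nu_j$ for $x_j\le B_j$. Put $s_j=C\ell_j(x)-\mu_j^++\mu_j^-$ and $\pi_j=1_{\{j=r-1\}}+\sum_{l>j}\ell_{lj}s_l$. The KKT conditions say that

$$\pi_j=Cx_j-\mu_j^+-\mu_j^-+\nu_j,\qquad j\ge3,$$

and that

$$\big(\pi_1+5\Pi(x_r-2),\ \pi_2\big)\ \text{ lies in the normal cone of the rectangle at }(x_1,x_2).\tag{8}$$

We show by downward induction that $s_j=\sigma_j\pi_j$ for some $\sigma_j\in[-1,1]$, so that (7) holds. The induction hypothesis gives $|\pi_j|\le\Pi$. If $x_j=B_j$, then $\mu_j^\pm=0$ and $\pi_j\ge C$, which is impossible. Hence $\nu_j=0$, and three cases remain.

- If $x_j=|\ell_j(x)|>0$, then $s_j=\operatorname{sign}(\ell_j(x))\,\pi_j$.
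- If $x_j>|\ell_j(x)|$, then $|s_j|\le Cx_j=\pi_j$, and $x_j\le\Pi/C$.
- If $x_j=\ell_j(x)=0$, then $|s_j|\le\mu_j^++\mu_j^-=|\pi_j|$.

This completes the induction and shows that $0\le x_j-|\ell_j(x)|\le\Pi/C$. Consequently, all $x_j$ and $\ell_j(x)$ are within $O(1/C)$ of their exact circuit values at $(x_1,x_2)$. Choose $C$ so that these errors and $\Pi/C$ are less than $\frac1{64}$. Then any gate whose exact argument has modulus at least $\frac1{32}$ falls under the first case, and its slope is the sign of that argument.

*Step 3: Recovering a square.* Below, $\chi_c$, $\varphi$ and $G$ denote exact values. Call a lattice point *near* if its $\ell_\infty$-distance to $(a,b)$ is less than $\frac{17}{32}$. The near points are vertices of one unit square, and $\max_c\chi_c=1$.

If $|\varphi|\ge\frac12$, the first component in (8) is nonzero and has the sign of $\varphi$. This contradicts (8), since $\varphi=-1$ on the side $x_1=N+4$ and $\varphi=1$ on the opposite side. Hence $|\varphi|<\frac12$, so $\chi_2>\frac12$ and $\max(\chi_0,\chi_1)>\frac12$. There are thus two distinct near points, and $a$ or $b$ is within $\frac1{32}$ of $\frac12+\mathbb Z$.

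Suppose that $\chi_0=0$ or $\chi_1=0$. Then $G=\pm4$. The two gates defining $G$ have equal slopes, so $G$ has zero derivative in the linearized circuit. Since $0\le W\le\frac54$, gate $r-1$ has slope $\operatorname{sign}G$.

Each of the three terms of $W(u)$ has linearized derivative in $[-1,1]$. By Step 2, these derivatives equal $1$ on the respective sets

$$\big[\tfrac3{32},\tfrac{17}{32}\big]+\mathbb Z,\qquad\big[\tfrac{15}{32},\tfrac{29}{32}\big]+\mathbb Z,\qquad\big[-\tfrac7{64},\tfrac7{64}\big]+\tfrac12\mathbb Z.$$

These sets cover $\mathbb R$, and each contains $[\frac{15}{32},\frac{17}{32}]+\mathbb Z$. So one of $W(a)$, $W(b)$ has linearized derivative $3$ with respect to $x_2$, and the other has derivative at least $-1$. It follows that $\pi_2\operatorname{sign}G\ge2$. By (8), $x_2=(N+2)\operatorname{sign}G$.

If $G>0$, every near point has coordinate sum greater than $2N+2$. A near point of colour $2$ then has first coordinate greater than $2N+2$. Hence no near point has colour $1$, contradicting $G>0$. If $G<0$, every near point has negative coordinate sum. Hence none has colour $0$, contradicting $G<0$.

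All three $\chi_c$ are therefore positive, and the near points give a trichromatic square. □

Next we make the symmetric part positive semidefinite. We use Yarotsky's sawtooth approximation of the square [19] as a lifted linear program, in the spirit of [1, 2]. From now on, $\mathrm i^2=-1$ and

$$\gamma=\frac{\mathrm i}{2+\mathrm i}=\frac{1+2\mathrm i}5.$$

**Lemma 2.3** *Solving $\mathrm{VI}(\mathcal X,\Phi)$ is PPAD-hard when $\mathcal X=\{\lambda\in\Delta:E\lambda=0\}$ and*

$$\langle\Phi(\lambda),\lambda'\rangle=S(\lambda,\lambda')+\operatorname{Re}\big(\gamma\,\zeta(\lambda)\overline{\zeta(\lambda')}\big)+\langle q,\lambda'\rangle,\tag{9}$$

*where $\zeta$ is a complex-valued linear form and $S$ is a symmetric bilinear form with $S(\lambda,\lambda)\ge|\zeta(\lambda)|^2$ for all real vectors $\lambda$.*

**Proof** Take an instance from Lemma 2.2 and put $\zeta(x)=x_r+\mathrm ix_1$. Then

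$$\langle Mx,x'\rangle=\langle Qx,x'\rangle+\operatorname{Re}\big(\gamma\,\zeta(x)\overline{\zeta(x')}\big)$$

with $Q$ symmetric. Choose $c>0$ such that $Q+2cI\succeq I$.

For $u_0\in[0,1]$, let $\phi_J(u_0)$ be the maximum of $\sum_{s=1}^J4^{-s}u_s$ subject to

$$0\le u_s\le\min(2u_{s-1},\,2-2u_{s-1}),\qquad s=1,\dots,J.\tag{10}$$

We have $\phi_0=0$ and $\phi_J(u_0)=\frac14\max_{u_1}\big(u_1+\phi_{J-1}(u_1)\big)$. The function $u(1-u)$ is a fixed point of this recursion, because $2u-u^2$ increases on $[0,1]$. By induction,

$$0\le u(1-u)-\phi_J(u)\le4^{-J}.$$

For each $j$, add variables $u_{j1},\dots,u_{jJ}$ satisfying (10) with $u_{j0}=x_j$. On this lifted polytope, take the operator whose $x$-part is $\Phi(x)+2cx-c\mathbf 1$ and whose $u_{js}$-component is $c4^{-s}$. Test a solution $(x,u)$ against any $x'\in\mathcal X$ with its maximizing $u'$. This gives

$$\langle\Phi(x)+2cx-c\mathbf 1,\,x'-x\rangle+c\sum_j\big(\phi_J(x_j')-\phi_J(x_j)\big)\le0,$$

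and hence

$$\langle\Phi(x),x'-x\rangle\le c\|x'-x\|^2+cr4^{-J}.$$

Taking $x'=x+2^{-J}(x''-x)$ with $x''\in\mathcal X$ shows that $x$ is a $2cr2^{-J}$-solution of the original instance. Lemma 2.1 applies for a polynomially large $J$.

Finally, introduce slack variables, including one that makes the sum of all variables constant. Divide by this constant, and homogenize the equations using $\langle\mathbf 1,\lambda\rangle=1$. The old variables are linear functions of $\lambda$, and the operator takes the form (9), with $S$ induced by $Q+2cI$. □

It remains to remove the equations $E\lambda=0$. The usual penalty $-C\|E\lambda\|^2$ would destroy positive semidefiniteness. Instead, we attach to each equation a polygon of new strategies, which beat one another cyclically as in rock–paper–scissors. Giving the polygons different scales allows a single rank-one term to drive all of them.

**Proposition 2.2** *Given rational vectors $b_i$ and numbers $u_i,v_i$, it is PPAD-hard to find a symmetric equilibrium of the game $(A,A^T)$, where*

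$$A_{ij}=\langle b_i,b_j\rangle+v_iu_j.\tag{11}$$

**Proof** Take an instance from Lemma 2.3. Let $E$ have $K\geq1$ rows, and scale it so that each column has $\ell_1$-norm at most $\frac14$. Let $C_0\geq1$ bound $\|\Phi(\lambda)\|_\infty$ and $|\zeta(\lambda)|$ for $\|\lambda\|_1\le1$. With $C_1$ as in (F4), set $\Gamma=2C_0C_1+1$.

*Step 1: The construction.* Put $\vartheta=1/(10K)$ and

$$\Omega=\Big\{\pm\frac{10K+\mathrm il}{10K-\mathrm il}\ :\ l\in\mathbb Z,\ |l|\le10K\Big\}.$$

Every point of the unit circle is within angle $\vartheta$ of a point of $\Omega$. Add variables $\mu_{j\omega}$ for $1\le j\le K$ and $\omega\in\Omega$, and denote their sum by $|\mu|$. Let $x=(\lambda,\mu)$ range over the whole unit simplex.

For a large $R\ge4C_0$, put $R_j=6^{K-j}R$ and define the linear forms

$$z_j=KR_j\Big((E\lambda)_j+\sum_{\omega\in\Omega}\mu_{j\omega}\,\omega\Big),\qquad Z=\zeta(\lambda)+\frac1K\sum_jz_j.$$

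Primes will denote values at $x'$. Define an affine operator $\Psi$ by

$$\langle\Psi(x),x'\rangle=S(\lambda,\lambda')+\frac1K\sum_j\operatorname{Re}\big(z_j\overline{z_j'}\big)+\operatorname{Re}\big(\tfrac{\mathrm i}2Z\overline{Z'}\big)+\langle q,\lambda'\rangle-\Gamma|\mu'|.\tag{12}$$

Set $w_j=z_j+\frac{\mathrm i}2Z$ and $w=\frac1K\sum_jw_j$. Then $\frac{\mathrm i}2Z=\gamma(\zeta+w)$, so that

$$\langle\Psi(x),x'\rangle=\langle\Phi(\lambda),\lambda'\rangle+\operatorname{Re}\big(\gamma w\overline{\zeta'}\big)+\frac1K\sum_j\operatorname{Re}\big(w_j\overline{z_j'}\big)-\Gamma|\mu'|.\tag{13}$$

*Step 2: A bound independent of $R$.* Let $x$ solve $\mathrm{VI}(\Delta,\Psi)$, and put $\nu=\max_jR_j|w_j|$. We claim that

$$\nu\le4(C_0+\Gamma).\tag{14}$$

Suppose not. By (13), each $\lambda$-component of $\Psi(x)$ is at most

$$C_0+C_0\nu/R+\nu/4\le C_0+\nu/2.$$

The $\mu_{j\omega}$-component is $R_j\operatorname{Re}(w_j\bar\omega)-\Gamma$, and the largest of these is at least $\frac34\nu-\Gamma>C_0+\nu/2$. Hence $\lambda=0$.

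Let $T\neq\emptyset$ be the set of indices $j$ for which some $\mu_{j\omega}>0$, and let $l=\max T$. Every $\omega$ with $\mu_{l\omega}>0$ gives a largest component of $\Psi(x)$. Thus $R_l|w_l|\ge\nu/2$, and each such $\omega$ is within angle $\vartheta$ of $w_l$. As $z_l$ is a positive combination of these points,

$$|\operatorname{Im}(z_l/w_l)|\le\vartheta\,|z_l/w_l|.\tag{15}$$

On the other hand, $z_j=0$ for $j\notin T$, so $KZ=\sum_{j\in T}(w_j-\frac{\mathrm i}2Z)$. Therefore

$$\tfrac{\mathrm i}2Z=c\sum_{j\in T}w_j,\qquad c=\frac{\mathrm i}{2K+\mathrm i|T|},\qquad|c|\le\frac1{2K},\qquad\operatorname{Im}c\ge\frac2{5K}.$$

For $j<l$ we have $|w_j|\le\nu/R_j\le2\cdot6^{j-l}|w_l|$. It follows that

$$z_l/w_l=1-c(1+\xi),\qquad|\xi|\le\tfrac25.$$

Hence $|z_l/w_l|<2$, while $|\operatorname{Im}(z_l/w_l)|\ge\frac2{5K}-\frac1{5K}=2\vartheta$. This contradicts (15) and proves (14).

*Step 3: Recovering a solution.* By (14), $w_j=O(1/R)$. Thus $Z$ and the $z_j$ are $O(1)$, and the definition of $z_j$ gives $\|E\lambda\|_1\le|\mu|+O(1/R)$. By (F3) and (F4), we can compute $\lambda^*\in\mathcal X$ with

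$$\|\lambda^*-\lambda\|_1\le2C_1|\mu|+O(1/R).$$

For $\lambda'\in\mathcal X$, all $z_j'$ vanish at $x'=(\lambda',0)$. Testing against this point and using (13), we obtain

$$\langle\Phi(\lambda),\lambda'-\lambda\rangle+\Gamma|\mu|\le O(1/R),\qquad\forall\lambda'\in\mathcal X.\tag{16}$$

The choice $\lambda'=\lambda^*$ yields $|\mu|=(\Gamma-2C_0C_1)|\mu|\le O(1/R)$. Hence $\|\lambda^*-\lambda\|_1=O(1/R)$, and (16) shows that $\lambda^*$ is an $O(1/R)$-solution of $\mathrm{VI}(\mathcal X,\Phi)$. Fix $R$ large enough for Lemma 2.1 to apply.

*Step 4: The form (11).* Write $Z=X+\mathrm iY$. Then

$$\operatorname{Re}\big(\tfrac{\mathrm i}2Z\overline{Z'}\big)=\tfrac12(X-Y)(X'+Y')-\tfrac12XX'+\tfrac12YY'.$$

Moreover,

$$\tfrac12X^2\le\tfrac12|Z|^2\le|\zeta|^2+\frac1K\sum_j|z_j|^2\le S(\lambda,\lambda)+\frac1K\sum_j|z_j|^2.$$

So the bilinear part of (12) is a positive semidefinite form plus the rank-one form $\frac12(X-Y)(X'+Y')$.

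Let $q_0$ be the constant term of $\Psi$. Replace it by the positive semidefinite linear term

$$(\eta q_0+\mathbf 1/\eta)(\eta q_0+\mathbf 1/\eta)^Tx.$$

On $\Delta$, this equals $q_0+O(\eta^2)$ plus a multiple of $\mathbf 1$, and multiples of $\mathbf 1$ have no effect. For small $\eta$, Lemma 2.1 recovers a solution of $\mathrm{VI}(\Delta,\Psi)$.

Finally, a rational positive semidefinite matrix is the Gram matrix of rational vectors computable in polynomial time. Indeed, take an $LDL^T$ factorization, write each positive pivot as $a/b=ab/b^2$, and use the binary expansion of $ab$. Each power of two is a square or a sum of two equal squares. □

### 2.3 Algorithm and complexity analysis

The algorithm of [5], written for $m$ criteria, is as follows.

**Multicriteria MPRP algorithm**

- **Step 0.** Fix $x^0\in\mathbb R^n$ and $\rho>0$, and set $k=0$.
- **Step 1.** Find an admissible weight, and form $g^k$ and $d^k$ by (1).
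- **Step 2.** Stop if $g^k=0$.
- **Step 3.** Let $t_k$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that $F_i(x^k+sd^k)<F_i(x^k)-\rho s^2\|d^k\|^2$ for all $i$.
- **Step 4.** Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

We can now prove the main result.

**Theorem 2.1** *Problem (W), with $m$ and $n$ part of the input, is PPAD-complete. For every fixed rational $\rho>0$, it remains PPAD-hard on the data arising at iteration $k=2$ of the algorithm, even when the criteria are strongly convex quadratics with a common Hessian and the admissible weights at $k=0$ and $k=1$ are unique.*

**Proof** Membership was shown in Proposition 2.1. For hardness, take a game (11) with $m-1$ strategies. After a positive scaling of $A$, we may assume that $\|b_i\|,|u_i|,|v_i|\le\frac12$.

*Step 1: The criteria.* Add three coordinates to the space containing the $b_i$, with unit vectors $e,h,f$. Write $x_e,x_h,x_f$ for these coordinates of $x$, and $x_\perp$ for the remaining part. Fix a rational $\alpha\in\,]0,\frac14]$. For a small $\delta>0$, put $\kappa=\delta^{-4}$ and

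$$\xi_i=u_ih+(v_i-u_i)e+f+b_i,\qquad g_i=h-e+\delta\xi_i\quad(i<m),\qquad g_m=\alpha(h-f).$$

Set $c_i=g_i-g_m$. For small $\delta$, all the $g_i$ have positive $h$-coordinate, so $0\notin\operatorname{conv}\{g_i\}$. Also,

$$\langle c_i,e\rangle<0<\langle c_i,h\rangle,\qquad i<m.\tag{17}$$

Define a symmetric matrix $H$ by

$$\langle Hx,x\rangle=(x_e+\kappa x_h)^2+(1-\alpha)x_h^2+2\alpha x_hx_f+x_f^2+\|x_\perp\|^2.$$

It is positive definite because $1-\alpha>\alpha^2$, and it satisfies

$$He=e+\kappa h,\qquad H(\kappa e-h)=g_m-h.\tag{18}$$

For small $\delta$, there is a $t\in\{1,\frac12,\frac14,\dots\}$ with $\frac14<\rho t(1+\kappa^2)\le\frac12$. Take $x^0=0$ and

$$F_i(x)=\frac1{2t}\langle Hx,x\rangle+\langle c_i-e/\kappa,\ x\rangle,\qquad i=1,\dots,m.$$

Thus $\nabla F_i=\nabla F_m+c_i$ everywhere.

*Step 2: The first two iterations.* At $k=0$, a weight is admissible exactly when it gives the convex combination of least norm. Since $\nabla F_m(0)=-e/\kappa$, (17) forces $\lambda_m=1$, so $d^0=-g^0=e/\kappa$. As $\langle c_i,d^0\rangle\le0$, the line search is decided by $F_m$. A trial step $s$ is accepted exactly when

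$$\frac st\Big(\frac12+\rho t\Big)<1.$$

The factor in parentheses lies in $]\frac12,1[$, so $t_0=t$. By (18), $\nabla F_m(x^1)=h$.

At $k=1$, formula (3) becomes

$$d(g)=-(1+\kappa g_e)g+\kappa\|g\|^2e,\qquad g=h+\sum_i\lambda_ic_i.$$

If $\lambda_m<1$, then $g_e<0$ and $g_h>1$ by (17). Hence $\langle h,d(g)\rangle>-g_h>-\|g\|^2$, and the weight is not admissible. The only admissible weight therefore has $\lambda_m=1$, giving $g^1=h$ and $d^1=\kappa e-h$. Again $\langle c_i,d^1\rangle\le0$, and a trial step $s$ is accepted exactly when

$$\frac st\Big(\frac{1-\alpha}2+\rho t(1+\kappa^2)\Big)<1.$$

This factor also lies in $]\frac12,1[$, so $t_1=t$. By (18), $\nabla F_i(x^2)=g_i$ for every $i$. Iteration $k=2$ thus presents the instance of (W) with data $g_1,\dots,g_m$, $h$ and $p=\kappa e-h$.

*Step 3: The last criterion has negligible weight.* For these data, $d(g)=\kappa D(g)+O(1)$ on $\operatorname{conv}\{g_i\}$, where

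$$D(g)=\langle g,g-h\rangle e-\langle g,e\rangle(g-h).$$

We have $\langle g,D(g)\rangle=0$, and $D$ has property (5) for the same reason as $d$.

Let $\lambda$ be any descent weight, and put $g=\sum_i\lambda_ig_i$. Then

$$\langle g_i,D(g)\rangle\le O(\delta^4),\qquad i=1,\dots,m.\tag{19}$$

Write $\lambda=((1-\mu)\hat\lambda,\mu)$ with $\hat\lambda\in\Delta_{m-1}$. Let $\hat g,\xi,u,b$ be the $\hat\lambda$-averages of $g_i,\xi_i,u_i,b_i$, so that $g=\mu g_m+(1-\mu)\hat g$. Direct expansion gives

$$D(g_m)=-\alpha(1-2\alpha)e,\qquad D(\hat g)=\delta\big(u(h+e)+f+b\big)+O(\delta^2).\tag{20}$$

Consequently,

$$\langle\hat g-g_m,D(g_m)\rangle=\alpha(1-2\alpha)+O(\delta),\qquad\langle\hat g-g_m,D(\hat g)\rangle=\alpha\delta(1-u)+O(\delta^2).$$

Both numbers are at least $\alpha\delta/4$ for small $\delta$. By (5), so is $\langle\hat g-g_m,D(g)\rangle$. Since $\hat g-g=\mu(\hat g-g_m)$, inequality (19) yields

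$$\mu\,\alpha\delta/4\le\langle\hat g-g,D(g)\rangle=\langle\hat g,D(g)\rangle\le O(\delta^4).$$

Hence $\mu=O(\delta^3)$.

*Step 4: Recovering an equilibrium.* We now have $g-\hat g=O(\delta^3)$, so (19) gives $\langle g_i,D(\hat g)\rangle\le O(\delta^3)$. On the other hand, for $i<m$,

$$\langle\xi_i,\ u(h+e)+f+b\rangle=v_iu+1+\langle b_i,b\rangle=1+(A\hat\lambda)_i.$$

Using (20) and $\langle\hat g,D(\hat g)\rangle=0$, we get

$$\langle g_i,D(\hat g)\rangle=\delta\langle\xi_i-\xi,D(\hat g)\rangle=\delta^2\big((A\hat\lambda)_i-\langle A\hat\lambda,\hat\lambda\rangle\big)+O(\delta^3).$$

Therefore $(A\hat\lambda)_i-\langle A\hat\lambda,\hat\lambda\rangle\le O(\delta)$ for all $i<m$. For a sufficiently small $\delta$ of polynomial bit size, Lemma 2.1 converts $\hat\lambda$ into a symmetric equilibrium. Proposition 2.2 completes the proof. □

## 3 Comparison and scope

The table summarizes the cost of choosing the weights from the current data.

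| Setting | Weights |
|---|---|
| Recurrence (1), two criteria | Piecewise rational formula [5] |
| Recurrence (1), three criteria | The unique admissible weight can have degree three |
| Recurrence (1), any $m$, $k\le1$ | Polynomial time |
| Fletcher–Reeves counterpart, any $m$ and $k$ | Polynomial time |
| Recurrence (1), $m$ and $n$ in the input, $k=2$ | PPAD-complete, even for plain descent |

The only difference between the two recurrences is the last fraction in (3), a skew-symmetric linear map of rank at most two.

The hardness is not caused by a crude line search. In the proof of Theorem 2.1, the first step minimizes $F_m$ exactly along $d^0$. The second is $1-\alpha$ times the exact step along $d^1$, and $\alpha$ may be any small fixed positive rational.

The theorem has two limitations. First, the reduction uses exponentially ill-conditioned quadratics, and we claim nothing for well-conditioned problems or for fixed $m$. Second, it concerns the recurrence (1) with $g^k$ in the convex hull of the gradients. Methods that alter this scheme, such as the three-term method of Lin and Du [13], obtain sufficient descent from one convex quadratic program. Unless every problem in PPAD is solvable in polynomial time, some alteration is necessary for a polynomial-time extension of [5] to arbitrarily many criteria.
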